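# How many gradients can an SVRG snapshot leave out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVRG reduces the error by a constant factor in every epoch, whatever the condition number $\kappa$, but each epoch begins with a pass over all $n$ data points. The CheapSVRG method of Shah, Asteris, Kyrillidis and Sanghavi replaces this pass by an average over $s$ random points. We determine when the constant factor survives. Up to absolute constants, the method can be tuned to keep it if and only if
$$\kappa\lesssim \frac{s}{(1-s/n)^3}.$$
The finite-population correction $1-s/n$ enters the variance linearly, but it enters the threshold cubed. In particular, omitting a single gradient can cause exponential divergence once $\kappa\gtrsim n^4$, even when all losses share a minimizer. The cause is the rescaling that makes the surrogate unbiased: if missing gradients are counted as zeros, half of them can be omitted for every $\kappa$.

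## 1 Introduction

Fitting a model to $n$ data points commonly amounts to solving
$$\min_{w\in\mathbb R^p}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $F$ is $\gamma$-strongly convex. We write $\kappa=L/\gamma$.

SVRG [2] alternates a full gradient at a *snapshot* with a run of cheap stochastic steps. With suitable parameters, each such epoch halves the error. The full gradient has to wait for every data point, however, and on a cluster for the slowest machine. This is one of the motivations of Shah et al. [1] for CheapSVRG, which evaluates only $s$ of the $n$ snapshot gradients.

Their guarantee assumes bounded gradients and iterates, and it carries an additive error. Their experiments show two effects that it does not describe. On noiseless least squares even $s=1$ converged linearly. In another experiment, where most of the budget went to the inner loop, CheapSVRG diverged while SVRG did not.

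Let $\delta=1-s/n$ be the omitted fraction. The variance of the surrogate is proportional to $\delta/s$, and a perturbation argument shows that it is harmless when $\kappa\delta/s$ is small. For $\kappa\gg n$, this allows about $n^2/\kappa$ omissions. Least squares suggests a very different answer: with exactly solved epochs, any $s>n/2$ works for every $\kappa$. For general convex losses, neither answer is correct.

**Contributions.** We ask: *how many gradients can the snapshot leave out before no choice of step size and epoch length recovers the per-epoch rate of SVRG?* The answer depends only on
$$\Lambda:=\kappa\,\delta^3/s.$$

- (i) If $\Lambda$ is below an absolute constant, CheapSVRG can be tuned to converge at rate $2^{-T}$, down to the noise level of the surrogate. No boundedness assumption is needed.
- (ii) If $\Lambda$ is above an absolute constant, every tuning either diverges in mean square on a noiseless problem or has worst-case rate no better than $1-O(1/\Lambda)$ per epoch. With exactly solved epochs, divergence occurs for every sequence of subsets.
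- (iii) Dividing the partial sum by $n$ instead of $s$, and passing on a random inner iterate, removes the restriction on $\kappa$.

Up to constants, (i) and (ii) give the following picture.

| Regime | Variance argument | Necessary and sufficient |
|---|---|---|
| $1\ll\kappa\ll n$ | $s\gtrsim\kappa$ | $s\gtrsim\kappa$ |
| $n\ll\kappa\ll n^4$ | $n-s\lesssim n^2/\kappa$ | $n-s\lesssim n\,(n/\kappa)^{1/3}$ |
| $\kappa\gg n^4$ | $s=n$ | $s=n$ |

At $\kappa=n^2$, for instance, the number of gradients that may be omitted is of order $n^{2/3}$, where the variance argument allows only a constant number.

## 2 Related work

We restrict attention to subsampled snapshots and to the tools we use.

Frostig et al. [3] analyze a streaming form of SVRG with growing batches. Babanezhad et al. [4] consider essentially the update of [1], sampling without replacement. Assuming bounded iterates, they keep the rate of SVRG by letting $s$ increase to $n$.

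The closest result is that of Lei and Jordan [5], who make the epoch length geometric with mean $s$ and remove the boundedness assumptions. Their Theorem 3.7 gives a constant factor per epoch, down to a noise floor, when $s\gtrsim\kappa$. Sufficiency in the first row of the table is therefore theirs, for that variant. We know of no earlier guarantee beyond the condition $\kappa\delta/s\lesssim1$, and no matching lower bound.

The link between SVRG epochs, linearly perturbed subproblems and mirror descent appears in work on distributed optimization [6, 7]. Relative smoothness is due to [8, 9], and stochastic mirror descent under it is analyzed in [10, 11]. Those stochastic analyses take steps no larger than the inverse relative smoothness constant. CheapSVRG exceeds this step by the factor $n/s$, and our threshold measures the cost of the excess. The variant in (iii) has no excess. Its potential function comes from that literature, and our addition there is the treatment of the stochastic inner loop.

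Finally, Lemma 4.5 adapts the epoch analysis of Johnson and Zhang [2]. Our hard instances are chains whose dimension grows with the horizon, as in classical lower bounds [12].

## 3 The scheme and its target

Throughout, $n\ge2$ and $1\le s\le n-1$.

> **Algorithm 1** (CheapSVRG [1]). Input: $\tilde w_0,\eta,s,K,T$. For $t=1,\dots,T$:
>
> 1. Set $w_0=\tilde w=\tilde w_{t-1}$. Draw a uniform subset $S\subset[n]$ of size $s$, and compute $\tilde\mu_S=\frac1s\sum_{i\in S}\nabla f_i(\tilde w)$.
> 2. For $k=1,\dots,K-1$, draw $i_k$ uniformly from $[n]$ and set $w_k=w_{k-1}-\eta v_k$, where $v_k=\nabla f_{i_k}(w_{k-1})-\nabla f_{i_k}(\tilde w)+\tilde\mu_S$.
> 3. Set $\tilde w_t=\frac1K\sum_{k=0}^{K-1}w_k$.

All draws are independent. Put $c=(n-s)/s$, and let $\xi_i=1$ for $i\notin S$ and $\xi_i=-c$ for $i\in S$. Then $\sum_i\xi_i=0$ and $\sum_i\xi_i^2=nc$.

Given $\tilde w$ and $S$, the mean of $v_k$ vanishes at exactly one point $z$, which we call the *target* of the epoch:
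$$\nabla F(z)=\nabla F(\tilde w)-\tilde\mu_S=\frac1n\sum_{i=1}^n\xi_i\nabla f_i(\tilde w).\tag{2}$$
This is a mirror descent step of length one on $\frac1s\sum_{i\in S}f_i$, with mirror map $F$. That average is $(n/s)$-smooth relative to $F$.

**Two variants.** The *exact scheme* sets $\tilde w_t=z$. The *zero-filled scheme* uses $\tilde\mu_S=\frac1n\sum_{i\in S}\nabla f_i(\tilde w)$ in Step 1, and in Step 3 picks $\tilde w_t$ uniformly from $w_0,\dots,w_{K-1}$.

## 4 Convergence analysis

**Notation.** Let $w^\star$ solve (1), and let $\sigma^2=\frac1n\sum_i\|\nabla f_i(w^\star)\|^2$. A problem is *noiseless* if $\sigma=0$. We write $D_h(u,w)=h(u)-h(w)-\nabla h(w)^\top(u-w)$, and
$$\omega=\frac{n-s}{s(n-1)}\le\min\Big\{1,\frac{2\delta}{s}\Big\},\qquad \rho=4L\eta+\frac{2}{\gamma\eta K}.$$
The number $\rho$ measures the accuracy of the inner loop, and tuning can make it arbitrarily small.

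**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ is $\gamma$-strongly convex.

These imply (see [12, Thm. 2.1.5] for the second inequality)
$$\|u-w\|^2\le\frac2\gamma D_F(u,w),\qquad \frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(w)\|^2\le2L\,D_F(u,w).\tag{3}$$
We also use the variance formula for sampling without replacement. For fixed vectors $x_i$ with mean $\bar x$,
$$\mathbb E\Big\|\frac1n\sum_i\xi_ix_i\Big\|^2=\frac\omega n\sum_i\|x_i-\bar x\|^2\le\frac\omega n\sum_i\|x_i\|^2.\tag{4}$$

### 4.1 Guarantees

**Theorem 4.1 (Sufficiency).** Under Assumptions 1–2, suppose that
$$\Lambda\le2^{-13},\qquad \rho\le\min\Big\{2^{-12},\ 2^{-13}\frac{s}{\kappa\delta}\Big\}.$$
Then Algorithm 1 satisfies
$$\big(\mathbb E\|\tilde w_T-w^\star\|^2\big)^{1/2}\le4\kappa\,2^{-T}\|\tilde w_0-w^\star\|+\frac{7\sqrt\omega\,\sigma}{\gamma}.$$

**Theorem 4.2 (Necessity).** There is an absolute constant $C$ with the following property. Let $n,s,L,\gamma$ satisfy $\Lambda\ge C$, and let $\eta>0$ and $K,T\ge1$ be arbitrary. Then there are a noiseless problem satisfying Assumptions 1–2, in dimension at most $n(T+2)$, and a point $\tilde w_0\ne w^\star$, such that Algorithm 1 has
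$$\frac{\mathbb E\|\tilde w_T-w^\star\|^2}{\|\tilde w_0-w^\star\|^2}\ \ge\ \begin{cases}2^T&\text{if }K\ge2\text{ and }\gamma\eta K\ge C/\Lambda,\\ (1-C/\Lambda)^T&\text{otherwise.}\end{cases}$$

Some comments are in order.

- (i) The noise term in Theorem 4.1 has the natural size. For $f_i(w)=\frac\gamma2\|w\|^2+b_i^\top w$, every target has $\mathbb E\|z-w^\star\|^2=\omega\sigma^2/\gamma^2$.
- (ii) The theorems count epochs. At the threshold, Theorem 4.1 asks for $\eta$ of order $\delta^2/L$ and $K$ of order $\kappa/\delta^4$. We do not claim a saving in total gradient evaluations.
- (iii) Both theorems hold, with the same proofs, if Step 3 returns a uniformly random inner iterate.
- (iv) We have not optimized constants. The proof gives $C=2^{78}$.

For the exact scheme, the divergence involves no probability and the constant is modest. Symmetric losses behave differently.

**Theorem 4.3 (Exact epochs).**

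(a) If $\Lambda\ge128$, then for every $T$ there are a noiseless problem satisfying Assumptions 1–2 and a point $\tilde w_0\neq w^\star$ such that, for *every* sequence of subsets of size $s$, the exact scheme has
$$\|\tilde w_t-w^\star\|\ge2^t\|\tilde w_0-w^\star\|\qquad(t\le T).$$

(b) Under Assumptions 1–2, suppose that $f_i(w^\star+u)=f_i(w^\star-u)$ for all $i$ and $u$, as in noiseless least squares. If $s>n/2$, the exact scheme has
$$\mathbb E\,D_F(w^\star,\tilde w_T)\le(2\delta)^TD_F(w^\star,\tilde w_0).$$
If $s\le n/2$, it fails to converge on a problem of this kind with $\kappa=n$.

Part (a) applies to $s=n-1$ as soon as $\kappa\ge128n^4$. The last theorem, together with comment (iii), shows that the rescaling is responsible for the threshold.

**Theorem 4.4 (Zero filling).** Under Assumptions 1–2, if $\rho\le s/(8n)$, the zero-filled scheme satisfies
$$\mathbb E\|\tilde w_T-w^\star\|^2\le\kappa\Big(1-\frac s{2n}\Big)^T\|\tilde w_0-w^\star\|^2+\frac{24\,\omega\sigma^2}{\gamma^2}.$$

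For $s\ge n/2$ one may take $\eta=1/(128L)$ and $K=\lceil8192\kappa\rceil$, the same orders as in SVRG.

Theorems 4.2 and 4.3(a) are proved in Section 5. Theorems 4.3(b) and 4.4 are proved in the Appendix.

### 4.2 Proof of Theorem 4.1

We first show that an epoch ends near its target. We then control the sequence of targets.

**Inner loop.** Fix $\tilde w$ and $S$, and let $\tilde w^+$ be the output of the epoch.

**Lemma 4.5.** Let $W=\frac1n\sum_i\|\nabla f_i(\tilde w)-\nabla f_i(z)\|^2$. If $\eta\le1/(4L)$, then
$$\mathbb E\,D_F(\tilde w^+,z)\le\frac{\|\tilde w-z\|^2}{\eta K}+2\eta W.$$

*Proof.* By (2), $v_k$ is the sum of $\nabla f_{i_k}(w_{k-1})-\nabla f_{i_k}(z)$ and the centered version of $\nabla f_{i_k}(z)-\nabla f_{i_k}(\tilde w)$. Convexity and (3) give
$$(w_{k-1}-z)^\top\mathbb E_{i_k}v_k\ge D_F(w_{k-1},z),\qquad \mathbb E_{i_k}\|v_k\|^2\le4L\,D_F(w_{k-1},z)+2W.$$
Hence
$$\mathbb E_{i_k}\|w_k-z\|^2\le\|w_{k-1}-z\|^2-\eta D_F(w_{k-1},z)+2\eta^2W.$$
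Sum over $k=1,\dots,K$, where the $K$th step is introduced only for the analysis. Then divide by $\eta K$ and use the convexity of $D_F(\cdot,z)$. ∎

**Outer loop.** Translate so that $w^\star=0$ and $F(0)=0$. Let $F^*(g)=\sup_u\{g^\top u-F(u)\}$, and put
$$V(w)=D_F(0,w)=F^*(\nabla F(w)),\qquad q_i(w)=\nabla f_i(w)-\nabla f_i(0),\qquad q_{S^c}(w)=\frac1n\sum_{i\notin S}q_i(w).$$
The next lemma separates two kinds of error in (2). An arbitrary error is amplified by $1/\gamma$. An error equal to $q_{S^c}$ is not amplified at all.

**Lemma 4.6.** For all $g,g',w$:

(a) $\sqrt{F^*(g+g')}\le\sqrt{F^*(g)}+\|g'\|/\sqrt{2\gamma}$;

(b) $\mathbb E_S\,F^*(q_{S^c}(w))\le\delta\,V(w)$.

*Proof.* (a) Let $\nabla F(x)=g$. Strong convexity gives, for all $u$,
$$(g+g')^\top u-F(u)\le F^*(g)+g'^\top u-\tfrac\gamma2\|u-x\|^2\le F^*(g)+\|g'\|\|x\|+\frac{\|g'\|^2}{2\gamma}.$$
Now use $\|x\|^2\le2V(x)/\gamma=2F^*(g)/\gamma$.

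(b) We have $q_i(w)^\top u=D_{f_i}(u,0)+D_{f_i}(0,w)-D_{f_i}(u,w)$. All three divergences are nonnegative, and $\frac1n\sum_iD_{f_i}(u,0)=F(u)$. Therefore
$$F^*(q_{S^c}(w))\le\frac1n\sum_{i\notin S}D_{f_i}(0,w).$$
Each index is omitted with probability $\delta$. ∎

Let $z_t$ be the target of epoch $t$, and set $z_0=\tilde w_0$. For a random vector $X$, write $|X|_\gamma=(\mathbb E\|X\|^2/(2\gamma))^{1/2}$. Define
$$A_t=\sqrt{\mathbb EV(z_t)},\qquad B_t=\sqrt{\mathbb ED_F(\tilde w_t,z_t)},\qquad N_t=|\nabla F(z_t)|_\gamma,$$
together with $\lambda=\sqrt{\kappa\omega}$ and $\beta=\sigma\sqrt{\omega/(2\gamma)}$. Lemma 4.6(a) with $g=0$ gives $A_t\le N_t$.

In epoch $t+1$, write $\nabla F(z_{t+1})=e+e'$, where
$$e=\frac1n\sum_i\xi_iq_i(z_t),\qquad e'=\frac1n\sum_i\xi_i\big(\nabla f_i(\tilde w_t)-\nabla f_i(z_t)\big)+\frac1n\sum_i\xi_i\nabla f_i(0).$$
The new subset is independent of $(\tilde w_t,z_t)$. So (3) and (4) give $|e|_\gamma\le\lambda A_t$ and $|e'|_\gamma\le\lambda B_t+\beta$, and
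$$A_{t+1}\le N_{t+1}\le\lambda A_t+\lambda B_t+\beta.\tag{5}$$
This is the variance argument, and it is useful only when $\lambda<1$.

To go further, observe that $(1-\delta)\xi_i+\delta$ is the indicator of $i\notin S$. Consequently
$$e=q_{S^c}(z_t)+\delta\,\big(e-\nabla F(z_t)\big).\tag{6}$$
Only the last term is amplified, and it carries an extra factor $\delta$. Lemma 4.6 and Minkowski's inequality give
$$A_{t+1}\le\sqrt\delta\,A_t+\delta\lambda A_t+\delta N_t+\lambda B_t+\beta.\tag{7}$$

Next let $Z=\sqrt{D_F(\tilde w_t,z_t)}+\sqrt{V(z_t)}+\sqrt{V(z_{t+1})}$. Apply (3) and the triangle inequality along the points $\tilde w_t,z_t,0,z_{t+1}$. This gives $\|\tilde w_t-z_{t+1}\|^2\le2Z^2/\gamma$ and $W\le2LZ^2$. By Lemma 4.5,
$$B_{t+1}\le\sqrt\rho\,(B_t+A_t+A_{t+1}).\tag{8}$$

The hypotheses imply that $\sqrt\rho$, $\delta\lambda$ and $\sqrt\rho\,\lambda$ are all at most $1/64$. Since $\min\{\sqrt\delta,\lambda\}^3\le\delta\lambda$, one of $\sqrt\delta$ and $\lambda$ is at most $1/4$. Put $\hat B_t=B_t/\sqrt\rho$. Using (7) or (5) accordingly in the first line, we obtain
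$$\begin{aligned}A_{t+1}&\le\tfrac{17}{64}A_t+\delta N_t+\tfrac1{64}\hat B_t+\beta,\\ \delta N_{t+1}&\le\tfrac1{64}A_t+\tfrac1{64}\hat B_t+\beta,\\ \hat B_{t+1}&\le\tfrac1{64}\hat B_t+A_t+A_{t+1}.\end{aligned}$$
Thus $\Phi_t=A_t+\frac94\delta N_t+\frac18\hat B_t$ satisfies
$$\Phi_{t+1}\le\tfrac{235}{512}A_t+\tfrac98\delta N_t+\tfrac{28}{512}\hat B_t+\tfrac{27}8\beta\le\tfrac12\Phi_t+\tfrac{27}8\beta.$$
Since $B_0=0$, we have $\Phi_0\le4N_0$, and so $\Phi_T\le4\cdot2^{-T}N_0+7\beta$. Finally,
$$(\mathbb E\|\tilde w_T\|^2)^{1/2}\le\sqrt{2/\gamma}\,(A_T+B_T)\le\sqrt{2/\gamma}\,\Phi_T,$$
and $N_0\le L\|\tilde w_0\|/\sqrt{2\gamma}$. The theorem follows. ∎

## 5 Hard instances

The construction uses losses with capped slopes. Suppose that at the snapshot all slopes are at their cap and cancel one another. Then (2) asks the omitted components to supply $1+c$ times their cap. The excess falls on a weak quadratic term, so the target lies far away. We use this displacement to saturate a second group of losses with a larger cap, and the process repeats.

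Throughout this section, $\nu=\sqrt{\delta^3/s}\le1$, so that $\Lambda=\kappa\nu^2$.

### 5.1 A chain of saturating losses

Fix $R\ge2$ and $0<\epsilon\le1/4$, and put $a_l=R^l$. Define
$$H_l(x)=\max_{0\le h\le a_l}\big(hx-\tfrac12h^2\big)\quad(x\in\mathbb R),\qquad \tau_l(x)=\frac{H_l(\epsilon\|x\|-a_l)}{a_l}\quad(x\in\mathbb R^m).$$
The function $H_l$ is convex, nonnegative and nondecreasing, and $H_l'(x)$ is $x$ clipped to $[0,a_l]$. The function $\tau_l$ is convex and nonnegative, with these properties:

- $\tau_l$ and $\nabla\tau_l$ vanish when $\epsilon\|x\|\le a_l$.
- $\tau_l(x)\ge a_l$ when $\epsilon\|x\|\ge\frac52a_l$.
- $\nabla\tau_l(x)$ is a nonnegative multiple of $x$, of norm at most $\epsilon$.
- $\nabla\tau_l$ is $(\epsilon^2/a_l)$-Lipschitz, since this bounds both the radial and the tangential curvature.

Let $u_1,\dots,u_n\in\mathbb R^m$ have norm at most one and sum zero. For $w=(w^{(0)},\dots,w^{(T+1)})$ with blocks in $\mathbb R^m$, set
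$$f_i(w)=\frac{\epsilon^2}2\|w\|^2+\sum_{l=1}^{T+1}H_l\big(u_i^\top w^{(l)}+\tau_l(w^{(l-1)})\big).\tag{9}$$
We call $h_{l,i}(w)=H_l'\big(u_i^\top w^{(l)}+\tau_l(w^{(l-1)})\big)\in[0,a_l]$ the *slopes*, and set $h_{0,i}=h_{T+2,i}=0$. Block $l$ of $\nabla f_i(w)$ is
$$\epsilon^2w^{(l)}+h_{l,i}(w)\,u_i+h_{l+1,i}(w)\,\nabla\tau_{l+1}(w^{(l)}).\tag{10}$$

**Lemma 5.1.** Each $f_i$ is $\epsilon^2$-strongly convex, $2$-smooth, and minimized at $0$. Moreover,
$$\epsilon^2\|w-z\|^2+\frac1n\sum_{l,i}\big(h_{l,i}(w)-h_{l,i}(z)\big)^2\le2D_F(w,z).\tag{11}$$

*Proof.* Clearly $f_i\ge0=f_i(0)$. Let $G$ be the convex function inside $H_l$ in (9). Then
$$D_{H_l\circ G}(w,z)=D_{H_l}(G(w),G(z))+h_{l,i}(z)\,D_G(w,z).$$
Since $H_l$ is convex and $1$-smooth, this is at least $\frac12(h_{l,i}(w)-h_{l,i}(z))^2$. This proves strong convexity and (11).

With $x=w-z$, the same expression is at most $\frac12(\|x^{(l)}\|+\epsilon\|x^{(l-1)}\|)^2+\frac{\epsilon^2}2\|x^{(l-1)}\|^2$. Summing over $l$ and adding the quadratic term gives the smoothness constant $(1+\epsilon)^2+2\epsilon^2\le2$. ∎

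Since $\sum_i\xi_i=0$, block $l$ of (2) reads
$$\epsilon^2z^{(l)}+\frac1n\sum_ih_{l,i}(z)u_i+\Big(\frac1n\sum_ih_{l+1,i}(z)\Big)\nabla\tau_{l+1}(z^{(l)})=\frac{y^{(l)}}n+r^{(l)},\tag{12}$$
where
$$y^{(l)}=\sum_i\xi_ih_{l,i}(\tilde w)\,u_i,\qquad r^{(l)}=\Big(\frac1n\sum_i\xi_ih_{l+1,i}(\tilde w)\Big)\nabla\tau_{l+1}(\tilde w^{(l)}).$$
On the chain we always start from a point $\tilde w_0$ whose block $0$ has norm $3a_1/\epsilon$ and whose other blocks vanish.

### 5.2 Proof of Theorem 4.3(a)

Take $R=2$, $\epsilon=\nu/8$ and $m=n$. Let $u_i$ be the $i$th coordinate vector minus $(\frac1n,\dots,\frac1n)$. Suppose that, for some $1\le t\le T$, the snapshot satisfies
$$\epsilon\|\tilde w^{(t-1)}\|\ge3a_t,\qquad \tilde w^{(l)}=0\quad\text{for }l\ge t.$$
This holds for $\tilde w_0$ with $t=1$. We show that the target satisfies it with $t+1$ in place of $t$, whatever $S$ is.

At $\tilde w$, all slopes of level $t$ equal $a_t$, and all higher slopes vanish. For $l>t$, the right side of (12) is therefore zero. Take the inner product of (12) with $z^{(l)}$. The third term is nonnegative. So is the second: with $\tau=\tau_l(z^{(l-1)})$ and $\sum_iu_i=0$, it equals
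$$\frac1n\sum_i\big[H_l'(u_i^\top z^{(l)}+\tau)-H_l'(\tau)\big]\,u_i^\top z^{(l)}\ge0.$$
Hence $z^{(l)}=0$.

For $l=t$, take the inner product of (12) with $\xi=(\xi_1,\dots,\xi_n)$. We have $u_i^\top\xi=\xi_i$ and $\|\xi\|^2=nc$. The right side becomes $ca_t$, and the second term on the left is at most $\delta a_t$. Using $c-\delta=c\delta$ and $c/n=\delta/s$, we get
$$\epsilon^2\|z^{(t)}\|+\epsilon a_{t+1}\ge\frac{c\delta\,a_t}{\sqrt{nc}}=\nu a_t=4\epsilon a_{t+1}.$$
Thus $\epsilon\|z^{(t)}\|\ge3a_{t+1}$. By induction, $\|\tilde w_t\|\ge2^t\|\tilde w_0\|$ for $t\le T$.

Multiplying every $f_i$ by $L/2$ does not change the targets. The resulting losses are $L$-smooth, and their strong convexity constant is $L\epsilon^2/2=\gamma\Lambda/128\ge\gamma$. ∎

### 5.3 The stochastic inner loop

The argument above needs every slope to be exactly at its cap, which a noisy inner loop does not guarantee. Pairing the components removes this need.

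Assume $c\le4$, and take $R=2^{10}$, $\epsilon=\nu/(24R)$ and $m=\lfloor n/2\rfloor$. Let $u_{2j-1}=-u_{2j}$ be the $j$th coordinate vector, and let $u_n=0$ if $n$ is odd. We call $\{2j-1,2j\}$ the $j$th *pair*. Put $Q(w)=\frac1n\sum_{l,i}h_{l,i}(w)^2$.

A point $w$ is *$t$-armed* if:

- (A1) $\epsilon\|w\|\le a_{t+1}$ and $Q(w)\le4a_t^2$;
- (A2) $\epsilon\|w^{(t-1)}\|\ge\frac52a_t$;
- (A3) in at least $m/2$ pairs, both slopes of level $t$ are at least $a_t/2$.

Under (A2) we have $\tau_t(w^{(t-1)})\ge a_t$. Every pair then has a *saturated* member, with $h_{t,i}(w)=a_t$, namely one with $u_i^\top w^{(t)}\ge0$. The starting point $\tilde w_0$ is $1$-armed.

**Lemma 5.2.** Let $\eta\le2^{-14}$, $\epsilon^2\eta K\ge2^{31}$ and $1\le t\le T$. If an epoch of Algorithm 1 starts from a $t$-armed point $\tilde w$, its output $\tilde w^+$ is $(t+1)$-armed with probability at least $1/50$.

*Proof.* Write $a=a_{t+1}$ and $\tilde Q=Q(\tilde w)\le4a_t^2$. By (A1), $r^{(l)}=0$ for $l\ge t$.

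*Step 1: moments.* Let $\hat y$ be obtained from $y$ by clipping each coordinate of block $l$ to $[-a_l,a_l]$. We claim that
$$\mathbb E\frac{\|y\|^2}n\le8\tilde Q,\qquad \mathbb E\|r\|^2\le\epsilon^2\tilde Q,\qquad \mathbb E\frac{\|y-\hat y\|^2}{n^2}\le2\nu^2\tilde Q.\tag{13}$$
The first bound holds because each coordinate of $y$ has two terms and $\mathbb E\xi_i^2=c\le4$. The second follows from (4).

For the third, consider a pair with slopes $h,h'\in[0,a_l]$ at $\tilde w$.

- If both members are omitted, the coordinate has modulus $|h-h'|$, and nothing is clipped.
- If only the member with slope $h'$ is kept, the modulus is $h+ch'$, and at most $ch'$ is clipped.
- If both are kept, the modulus is $c|h-h'|$. Nothing is clipped when $c\le1$. In general, the square of the clipped amount is at most $c^2(h^2+h'^2)$.

When $c\le1$, let $E_i$ be the event that $i$ is kept and its partner is omitted. When $c>1$, so that $\delta>1/2$, let $E_i$ be the event that $i$ is kept. In both cases $\mathbb P(E_i)\le2\delta s/n$, and
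$$\|y-\hat y\|^2\le c^2\sum_l\sum_{i\le2m}h_{l,i}(\tilde w)^2\,\mathbf 1_{E_i}.$$
Since $c^2\delta s/n^2=\nu^2$, the third bound follows.

*Step 2: the target is not too large.* The point $z$ minimizes the $\epsilon^2$-strongly convex function $F(w)-(y/n+r)^\top w$, which vanishes at $0$. Since $\tau_l\ge0$, it follows that
$$\epsilon^2\|z\|^2+\frac1n\sum_{l\ge1}\sum_jH_l(|z_j^{(l)}|)\le F(z)+\frac{\epsilon^2}2\|z\|^2\le\Big(\frac yn+r\Big)^\top z.$$
The definition of $H_l$ gives $\hat y_j^{(l)}z_j^{(l)}\le H_l(|z_j^{(l)}|)+\frac12(y_j^{(l)})^2$. With $g=(y-\hat y)/n+r$, we obtain $\epsilon^2\|z\|^2\le\|y\|^2/(2n)+\|g\|\|z\|$, and hence
$$\epsilon^2\|z\|^2\le\frac{\|y\|^2}n+\frac{\|g\|^2}{\epsilon^2}.$$
By (13), the right side has expectation at most $(10+4\nu^2/\epsilon^2)\tilde Q\le(100a)^2$. Two applications of Markov's inequality show that, with probability at least $0.98$,
$$\epsilon\|z\|\le1000a,\qquad \frac{\|y\|^2}n\le3200a_t^2\le\Big(\frac a{16}\Big)^2.\tag{14}$$

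*Step 3: block $t$ of the target is large.* In each pair counted in (A3), fix a saturated member. Let $J$ be the set of these pairs in which that member is omitted and its partner is kept. Then
$$\mathbb E|J|\ge\frac m2\cdot\frac{(n-s)s}{n(n-1)}\ge\frac{\delta s}4,\qquad |J|\le\min\{s,n-s\}\le2\delta s.$$
So $|J|\ge\delta s/8$ with probability at least $1/16$.

For $j\in J$ we have $|y_j^{(t)}|\ge a_t+ca_t/2$. Every coordinate of $\sum_ih_{t,i}(z)u_i$ has modulus at most $a_t$. On the event $|J|\ge\delta s/8$, equation (12) therefore gives
$$\epsilon^2\|z^{(t)}\|+\epsilon a\ge\frac{ca_t}{2n}\sqrt{\frac{\delta s}8}=\frac{\nu a_t}{\sqrt{32}}\ge4\epsilon a.$$
Hence
$$\epsilon\|z^{(t)}\|\ge3a.\tag{15}$$
Both (14) and (15) hold with probability at least $\frac1{16}-0.02\ge\frac1{25}$. Fix a subset $S$ for which they do.

*Step 4: slopes at the target.* By (14), $\tau_{l+1}$ and its gradient vanish at $z^{(l)}$ for all $l\ge t+1$. For these $l$, equation (12) becomes
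$$n\epsilon^2z_j^{(l)}+\big(h_{l,2j-1}(z)-h_{l,2j}(z)\big)=y_j^{(l)}.$$
The two terms on the left cannot have opposite signs. So the two slopes of pair $j$ differ by at most $|y_j^{(l)}|$.

At level $t+1$, one slope in each pair equals $a$, by (15). At levels $l\ge t+2$, one slope in each pair is zero, as is the slope of an unpaired component. Using (14), we conclude that
$$\frac1n\sum_{i\le2m}\big(a-h_{t+1,i}(z)\big)^2\le\Big(\frac a{16}\Big)^2,\qquad Q(z)\le\sum_{l=1}^{t+1}a_l^2+\frac{\|y\|^2}n\le2a^2.\tag{16}$$

*Step 5: from the target to the output.* By (A1) and (14), $\epsilon\|\tilde w-z\|\le Ra$. By (10), the quantity $W$ of Lemma 4.5 satisfies
$$\sqrt W\le\epsilon^2\|\tilde w-z\|+(1+\epsilon)\Big(\sqrt{\tilde Q}+\sqrt{Q(z)}\Big)\le2a.$$
That lemma gives
$$\mathbb E\,D_F(\tilde w^+,z)\le\Big(\frac{R^2}{\epsilon^2\eta K}+8\eta\Big)a^2\le2^{-10}a^2.$$
So $2D_F(\tilde w^+,z)\le(a/16)^2$ with probability at least $1/2$. On this event, (11) and (14)–(16) yield
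$$\epsilon\|\tilde w^+\|\le1001a\le a_{t+2},\qquad Q(\tilde w^+)\le4a^2,\qquad \epsilon\|(\tilde w^+)^{(t)}\|\ge\tfrac52a,$$
which are (A1) and (A2) for $t+1$. They also yield
$$\frac1n\sum_{i\le2m}\big(a-h_{t+1,i}(\tilde w^+)\big)^2\le\Big(\frac a8\Big)^2.$$
Thus at most $n/16\le m/2$ paired components have a slope of level $t+1$ below $a/2$, which gives (A3). ∎

### 5.4 Proof of Theorem 4.2

Take $C=2^{78}$. Three of the four cases use one-dimensional quadratics. If $F(w)=\frac b2w^2$, the output of an epoch has conditional mean
$$\mathbb E[\tilde w^+\mid\tilde w,S]=\theta\tilde w+(1-\theta)z,\qquad \theta=\frac1K\sum_{k=0}^{K-1}(1-\eta b)^k.$$
Its conditional second moment is at least the square of this mean. If all $f_i$ coincide, then $z=0$.

**Short epochs.** Suppose $K=1$ or $\gamma\eta K<C/\Lambda$. Take $f_i=\frac\gamma2w^2$. If $K=1$, then $\theta=1$. Otherwise $\theta\ge1-\gamma\eta K/2$, so $\theta^2\ge1-C/\Lambda$.

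In the remaining cases, $K\ge2$ and $\gamma\eta K\ge C/\Lambda$.

**Large steps.** Suppose $x=\eta L>8$. Take $f_i=\frac L2w^2$. Then
$$|\theta|\ge\frac{(x-1)^K-1}{Kx}=\frac{x-2}x\cdot\frac1K\sum_{k=0}^{K-1}(x-1)^k\ge\frac{x-2}2\ge3.$$

**Small subsets.** Suppose $\eta L\le8$ and $c>4$. Let $M=\lfloor c/4\rfloor$, so that $c/8\le M\le n/4$. Take $f_i=\frac L{16}w^2$ for $i\le M$, and $f_i=0$ otherwise. Then
$$b=\frac{LM}{8n}\ge\frac{L\delta}{64s}\ge\frac{\gamma\Lambda}{64}\ge\gamma,\qquad 0\le\theta\le\frac1{\eta bK}\le\frac1{10}.$$
By (2), $z=X\tilde w$ with $X=\frac1M\sum_{i\le M}\xi_i$. This variable is centered, and (4) gives
$$\mathbb EX^2=\frac cM\cdot\frac{n-M}{n-1}\ge3.$$
Each epoch therefore multiplies the second moment by at least $3(1-\theta)^2\ge2$.

**Large subsets.** Suppose $\eta L\le8$ and $c\le4$. Take the chain of Section 5.3, multiplied by $2^{-17}L$. Its components are $L$-smooth. Since $\epsilon^2\ge2^{-30}\nu^2$, its strong convexity constant is at least $2^{-47}\gamma\Lambda\ge\gamma$.

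Running Algorithm 1 on this problem is the same as running it on (9) with step $\eta'=2^{-17}L\eta$. We have $\eta'\le2^{-14}$ and
$$\epsilon^2\eta'K\ge2^{-47}\Lambda\gamma\eta K\ge2^{31}.$$
By Lemma 5.2, $\tilde w_T$ is $(T+1)$-armed with probability at least $50^{-T}$. Then (A2) gives
$$\mathbb E\|\tilde w_T\|^2\ge50^{-T}\big(\tfrac56\big)^2R^{2T}\|\tilde w_0\|^2\ge2^T\|\tilde w_0\|^2.\qquad∎$$

## 6 Conclusions

Up to absolute constants, CheapSVRG can be tuned to match the per-epoch rate of SVRG exactly when $\kappa\lesssim s/(1-s/n)^3$. The cube has a simple source. Convexity absorbs the omitted gradients themselves, and only the overshoot from rescaling is amplified by the conditioning. By (6), this overshoot is smaller by a factor $\delta$, which adds $\delta^2$ to the variance $\delta/s$. Zero filling has no overshoot, and so it has no threshold.

Three questions remain open. We do not know whether the condition $\rho\lesssim s/(\kappa\delta)$ in Theorem 4.1 is necessary. For the stochastic inner loop, we proved divergence only in mean square. Finally, our hard instances have growing dimension, and the threshold in fixed dimension may be different.

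## Appendix A. Proof of Theorem 4.3(b)

Normalize so that $w^\star=0$ and $f_i(0)=0$. Each $f_i$ is even and convex, hence nonnegative. If $s>n/2$, then $|\xi_i|\le1$. For any $u$, with $u'=\operatorname{sign}(\xi_i)\,u$,
$$\xi_i\nabla f_i(\tilde w)^\top u-f_i(u)\le|\xi_i|\big(\nabla f_i(\tilde w)^\top u'-f_i(u')\big)\le|\xi_i|\,D_{f_i}(0,\tilde w).$$
Average over $i$ and take the supremum over $u$. By (2),
$$V(z)=F^*(\nabla F(z))\le\frac1n\sum_i|\xi_i|\,D_{f_i}(0,\tilde w).$$
Since $\mathbb E|\xi_i|=\delta+c(1-\delta)=2\delta$, the first claim follows.

For the second, take $f_1(w)=w^2/2$ and $f_i=0$ for $i>1$, so that $\kappa=n$. Then $z=\xi_1\tilde w$, and $|\xi_1|\ge1$ whenever $s\le n/2$. ∎

## Appendix B. Proof of Theorem 4.4

Use the normalization of Section 4.2, and put $\alpha=s/n=1-\delta$. Fix $\tilde w$ and $S$, and let $b=\frac1n\sum_{i\in S}\nabla f_i(0)$. At an inner iterate $w$, the direction is
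$$v=q_i(w)-q_i(\tilde w)+\frac1n\sum_{j\in S}q_j(\tilde w)+b.$$
Its mean is $\nabla F(w)-q_{S^c}(\tilde w)+b$. By (3),
$$\mathbb E_i\|v\|^2\le8LV(w)+16LV(\tilde w)+4\|b\|^2.$$

We have $w^\top\nabla F(w)=V(w)+F(w)$. The definition of $F^*$ and Young's inequality then give
$$w^\top\mathbb E_iv\ge V(w)-F^*(q_{S^c}(\tilde w))-\frac\alpha8V(w)-\frac4{\alpha\gamma}\|b\|^2.$$
The hypothesis implies $4L\eta\le\alpha/8$, and hence $2\eta\le1/(2\alpha\gamma)$. Therefore
$$\frac{\mathbb E_i\|w-\eta v\|^2-\|w\|^2}{2\eta}\le-\Big(1-\frac\alpha4\Big)V(w)+F^*(q_{S^c}(\tilde w))+8L\eta V(\tilde w)+\frac9{2\alpha\gamma}\|b\|^2.$$

Average this over $w=w_0,\dots,w_{K-1}$, telescope, and take the expectation over $S$. We use Lemma 4.6(b), the identity $\mathbb E\|b\|^2=\alpha^2\omega\sigma^2$ from (4), and the bound $\|\tilde w\|^2\le2V(\tilde w)/\gamma$. Since $\tilde w^+$ is a uniformly random inner iterate,
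$$\Big(1-\frac\alpha4\Big)\mathbb EV(\tilde w^+)\le\Big(\delta+8L\eta+\frac1{\gamma\eta K}\Big)V(\tilde w)+\frac{9\alpha\omega\sigma^2}{2\gamma}.$$
The coefficient of $V(\tilde w)$ is at most $\delta+2\rho\le1-\frac34\alpha$. Thus
$$\mathbb EV(\tilde w^+)\le\Big(1-\frac\alpha2\Big)V(\tilde w)+\frac{6\alpha\omega\sigma^2}\gamma.$$
Iterating this inequality and using $\frac\gamma2\|w\|^2\le V(w)\le\frac L2\|w\|^2$ proves the theorem. ∎
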